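# False Limits of Gaussian Belief Propagation in Distributed State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract—** Gaussian belief propagation (BP) returns the weighted least-squares (WLS) estimate when all of its messages converge. A node, however, sees only its own iterates. We ask whether convergence at one node certifies that node's estimate, for networks with vector states, pairwise linear measurements and positive definite self information. Let $\bar u+1$ be the maximum degree and $\rho<1$ the convergence rate of the information matrices. If $\bar u\rho^3<1$, every node that converges reaches its WLS estimate, even when other nodes diverge. This threshold is sharp for every $\bar u\ge2$. We construct networks with $\bar u\rho^3$ arbitrarily close to one in which all but an arbitrarily small fraction of the nodes converge exponentially for all measurement values, yet the mean-square errors of their limits exceed the reported variances by an arbitrarily large factor. The cause is a resonance between a growing mode of the means and a decaying mode of the information matrices. It requires exact tuning: when the neighbour noise covariances are scaled by a common factor, it occurs only at isolated values of that factor.

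## I. INTRODUCTION

Belief propagation (BP) [1] computes marginal distributions by exchanging messages along the edges of a graph. On a graph with cycles it is in general only approximate. For Gaussian models, however, the means obtained from any fixed point of the messages are exact [2], [3]. This property is the usual justification for Gaussian BP as a distributed estimator, including in current work [4].

Research has therefore concentrated on convergence. For scalar variables, walk-summability is sufficient [5]. For vector states, Sui, Marelli and Fu [6] unwrap the network around one node and give conditions under which that node's estimate has a limit, without identifying the limit. Accuracy bounds are derived in [7]. Du et al. [8], [9] prove convergence of the information matrices and characterize convergence of the means by a spectral radius. Distributed sufficient tests appear in [10], [11]. These results leave a gap:

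- Exactness is proved from a fixed point of *all* the messages.
- The convergence tests certify the *whole* network. They do not cover a node that settles while a remote part of the network diverges.

The node-by-node viewpoint of [6] thus raises a question which, to our knowledge, has not been studied: *if the estimate at one node converges, is its limit the WLS estimate?*

For a time-invariant linear iteration with a unique fixed point, the answer would be yes, by the Cayley–Hamilton theorem. But BP updates its gains along with its means, and a vanishing gain error multiplied by a growing message can have a nonzero limit.

We determine the exact threshold for this effect in the model of [6], in terms of the maximum degree $\bar u+1$ and the convergence rate $\rho$ of the information matrices. Theorem 1 shows that every limit is correct if $\bar u\rho^3<1$. Theorem 2 shows that, for each $\bar u\ge2$, limits can be arbitrarily wrong just above this threshold. Corollary 1 shows that such networks are exceptional.

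## II. PROBLEM FORMULATION

Consider a finite simple graph, and let $\mathcal N_i$ be the set of neighbours of node $i$. Node $i$ has a state $x_i\in\mathbb R^{n_i}$. The self and neighbour measurements are

$$h_i=H_ix_i+\omega_i,\qquad h_{i,j}=H_{i,j}x_i+H_{j,i}x_j+\omega_{i,j},$$

with $h_{i,j}=h_{j,i}$. The noises are independent, zero-mean and Gaussian, with covariances $W_i>0$ and $W_{i,j}>0$. We write $h$ for the vector of all measurements and $W$ for its covariance. Put

$$A_i=H_i^TW_i^{-1}H_i,\qquad a_i=H_i^TW_i^{-1}h_i,\qquad \bar u=\max_i|\mathcal N_i|-1 .$$

The regularity condition of [6] is assumed throughout.

*Assumption 1:* $A_i>0$ for every $i$.

The WLS estimate $x^\star$ is then the unique solution of

$$A_ix_i^\star=a_i+\sum_{j\in\mathcal N_i}H_{i,j}^Tr_{i,j},\qquad r_{i,j}=W_{i,j}^{-1}\left(h_{i,j}-H_{i,j}x_i^\star-H_{j,i}x_j^\star\right).\tag{1}$$

**Algorithm 1** (Gaussian BP). Start from $Q_{i\to j}(0)=0$ and $\alpha_{i\to j}(0)=0$. At time $N=0,1,\dots$, node $i$ does the following.

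1) It forms
$$Q_i=A_i+\sum_{k\in\mathcal N_i}Q_{k\to i},\qquad \alpha_i=a_i+\sum_{k\in\mathcal N_i}\alpha_{k\to i},$$
and reports $\hat x_i(N)=Q_i^{-1}\alpha_i$ and $\Sigma_i(N)=Q_i^{-1}$.

2) For each $j\in\mathcal N_i$, it forms
$$Q_{i\setminus j}=Q_i-Q_{j\to i},\quad \alpha_{i\setminus j}=\alpha_i-\alpha_{j\to i},\quad R_{i\to j}=W_{i,j}+H_{i,j}Q_{i\setminus j}^{-1}H_{i,j}^T,$$
and sends
$$Q_{i\to j}(N+1)=H_{j,i}^TR_{i\to j}^{-1}H_{j,i},\tag{2}$$
$$\alpha_{i\to j}(N+1)=H_{j,i}^TR_{i\to j}^{-1}\left(h_{i,j}-H_{i,j}Q_{i\setminus j}^{-1}\alpha_{i\setminus j}\right).\tag{3}$$

*Definition 1:* Node $i$ has a *false limit* if $\hat x_i(N)$ converges to a vector $\hat x_{i,\infty}\ne x_i^\star$.

Our goal is to decide when false limits exist.

## III. DYNAMICS OF THE MESSAGES

Section III-A treats the information matrices and Section III-B the errors of the means. Section III-C describes their interaction.

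*Notation 1:* We write (2) as $Q(N+1)=\Phi(Q(N))$, where $Q$ is the collection of all $Q_{i\to j}$. Inequalities between collections hold edge by edge. The gain of an edge is

$$K_{i\to j}=-H_{j,i}^TR_{i\to j}^{-1}H_{i,j}Q_{i\setminus j}^{-1}.$$

### A. The information matrices

Convergence of $Q(N)$ is proved in [8], [9] for coefficient matrices of full column rank. We include a short proof of the version needed here.

*Lemma 1:* The map $\Phi$ is monotone in $Q$ and in the $A_i$. It has a unique fixed point $\bar Q\ge0$, which attracts every initial value $Q\ge0$. Let $\rho$ be the spectral radius of its derivative $\mathcal J$ at $\bar Q$. Then $\rho<1$, every such trajectory converges as $O(\rho_1^N)$ for each $\rho_1>\rho$, and Algorithm 1 satisfies

$$\lim_{N\to\infty}\|Q(N)-\bar Q\|^{1/N}=\rho .$$

*Proof:* We have

$$x^T\Phi(Q)_{i\to j}\,x=\min_\xi\left\{\xi^TQ_{i\setminus j}\xi+\|H_{i,j}\xi+H_{j,i}x\|^2_{W_{i,j}^{-1}}\right\}.$$

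So $\Phi$ is monotone, concave and bounded by $U_{i\to j}=H_{j,i}^TW_{i,j}^{-1}H_{j,i}$. Hence $Q(N)=\Phi^N(0)$ increases to a fixed point $\bar Q$. With bars denoting values at $\bar Q$,

$$\mathcal J(X)_{i\to j}=\bar K_{i\to j}\Big(\sum_{k\in\mathcal N_i\setminus j}X_{k\to i}\Big)\bar K_{i\to j}^T .$$

This map preserves order. Monotonicity and concavity therefore give, for all $Q\ge0$,

$$\Phi^N(0)\le\Phi^N(Q)\le\bar Q+\mathcal J^N(Q-\bar Q).\tag{4}$$

Also $\mathcal J(I)\le c\bar Q$ for some $c$, because the range of $\bar K_{i\to j}$ lies in that of $H_{j,i}^T$. Taking $Q=0$ in (4) yields

$$\mathcal J^{N+1}(I)\le c\,\mathcal J^N(\bar Q)\le c\,(\bar Q-Q(N))\to0 .$$

Thus $\rho<1$ and $\liminf\|Q(N)-\bar Q\|^{1/N}\ge\rho$. Attraction and uniqueness follow from (4). The upper bound on the rate follows by linearization at $\bar Q$. ∎

### B. The errors

Define

$$\tilde x_i(N)=\hat x_i(N)-x_i^\star,\qquad e_{i\to j}(N)=\alpha_{i\to j}(N)-Q_{i\to j}(N)x_j^\star-H_{j,i}^Tr_{i,j}.$$

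The next lemma is a recursive form of the observation, used in [2], [12], that the error of BP originates at the leaves of the unwrapped tree.

*Lemma 2:* We have $e_{i\to j}(0)=-H_{j,i}^Tr_{i,j}$ and

$$e_{i\to j}(N+1)=K_{i\to j}(N)\sum_{k\in\mathcal N_i\setminus j}e_{k\to i}(N),\qquad \tilde x_i(N)=Q_i^{-1}(N)\sum_{k\in\mathcal N_i}e_{k\to i}(N).\tag{5}$$

*Proof:* By (1), $\alpha_i-Q_ix_i^\star=\sum_ke_{k\to i}$, which is the second formula. It follows that $\alpha_{i\setminus j}=Q_{i\setminus j}x_i^\star-H_{i,j}^Tr_{i,j}+\sum_{k\ne j}e_{k\to i}$. The bracket in (3) then equals

$$H_{j,i}x_j^\star+R_{i\to j}r_{i,j}-H_{i,j}Q_{i\setminus j}^{-1}\sum_{k\ne j}e_{k\to i},$$

which gives the first formula. ∎

Thus the errors obey the update rules of Algorithm 1 with zero measurements. We write (5) as $e(N+1)=M(N)e(N)$. Let $M=\lim M(N)$, and let $\sigma$ be the spectral radius of $M$.

*Lemma 3:* We have $\sigma\le\sqrt{\bar u\rho}$, and $1$ is not an eigenvalue of $M$.

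*Proof:* A block of $M^Ne$ has the form $\sum_\pi K_\pi e_\pi$. Here $\pi$ runs over at most $\bar u^N$ non-backtracking walks, $K_\pi$ is the product of the limiting gains along $\pi$, and $e_\pi$ is the block of $e$ on its first edge. The corresponding block of $\mathcal J^N(I)$ is $\sum_\pi K_\pi K_\pi^T$. So each block of $M^Ne$ has squared norm at most $\|\mathcal J^N(I)\|\,\bar u^N\|e\|^2$. This proves the first claim.

Suppose that $Me=e$. Put $x_j=\bar Q_j^{-1}\sum_ke_{k\to j}$ and $\mu_{j\setminus i}=\bar Q_{j\setminus i}^{-1}\sum_{k\ne i}e_{k\to j}$, and let

$$t_{i,j}=t_{j,i}=-(\bar R_{i\to j}+\bar R_{j\to i}-W_{i,j})^{-1}(H_{i,j}\mu_{i\setminus j}+H_{j,i}\mu_{j\setminus i}).$$

The vector $x'=\mu_{j\setminus i}+\bar Q_{j\setminus i}^{-1}H_{j,i}^Tt_{i,j}$ satisfies $H_{i,j}\mu_{i\setminus j}+H_{j,i}x'=-\bar R_{i\to j}t_{i,j}$. Hence

$$\bar Q_{i\to j}x'=e_{i\to j}-H_{j,i}^Tt_{i,j},\qquad \bar Q_{j\setminus i}x'=\sum_{k\ne i}e_{k\to j}+H_{j,i}^Tt_{i,j}.$$

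Adding these shows that $x'=x_j$. Consequently,

$$A_jx_j=\sum_iH_{j,i}^Tt_{i,j},\qquad H_{i,j}x_i+H_{j,i}x_j=-W_{i,j}t_{i,j}.$$

Thus $\sum_jx_j^TA_jx_j=-\sum_{\{i,j\}}t_{i,j}^TW_{i,j}t_{i,j}$. This forces $x=0$ and $t=0$, and so $e=0$. ∎

### C. Asymptotic expansion

*Definition 2:* An *exponential polynomial* is a finite sum $\sum_\zeta P_\zeta(N)\zeta^N$ with polynomial coefficients and nonzero complex *bases* $\zeta$. A sequence *has an expansion over* a set $S$ if, for every $\theta>0$, it differs by $O(\theta^N)$ from an exponential polynomial with bases in $S$.

The terms with $|\zeta|>\theta$ are uniquely determined by the sequence. Let $\Lambda_Q$ be the set of products $\nu_1\cdots\nu_k$, $k\ge1$, of eigenvalues of $\mathcal J$. Let $\Lambda$ be the set of products $\lambda\nu_1\cdots\nu_k$, $k\ge0$, where $\lambda$ is an eigenvalue of $M$. The following lemma adapts the classical Poincaré–Dulac expansion near an attracting fixed point [13].

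*Lemma 4:* Run (2) and (5) from any $Q\ge0$ and any $e$. Then $Q(N)-\bar Q$ has an expansion over $\Lambda_Q$, while $e(N)$ and $\tilde x_i(N)$ have expansions over $\Lambda$. For fixed $\theta$, the finite set of bases and a bound on the degrees can be chosen independently of the initial values.

*Proof:* We use one fact about a recursion $x(N+1)=Ax(N)+f(N)$. If $f$ is an exponential polynomial up to $O(\theta^N)$, then $x$ is one up to $O(\theta_1^N)$, for each $\theta_1>\theta$. The only new bases are eigenvalues of $A$, and degrees grow by at most $\dim x$. To see this, treat the exponential polynomial by undetermined coefficients. For the remainder, sum the variation-of-constants formula forwards on the eigenvalues of modulus at most $\theta$, and backwards from infinity on the others.

Fix $\rho<\rho_1<\rho_2<1$. The deviation $X=Q-\bar Q$ is $O(\rho_1^N)$. It satisfies $X(N+1)=\mathcal JX(N)+\mathcal R(X(N))$, where $\mathcal R$ is analytic and vanishes to second order.

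Suppose that $X=X_0+O(\theta^N)$, where $\theta\le\rho_1$ and $X_0$ is an exponential polynomial over $\Lambda_Q$. Then $\mathcal R(X)$ differs by $O((\theta\rho_1)^N)$ from a Taylor polynomial of $\mathcal R$ evaluated at $X_0$. The fact above improves $\theta$ to $\theta\rho_2$. Starting from $X_0=0$ and repeating proves the first claim.

Every analytic function of $Q(N)$ therefore has an expansion over $\Lambda_Q\cup\{1\}$. Now write

$$e(N+1)=Me(N)+(M(N)-M)e(N).$$

Since $M(N)-M=O(\rho_1^N)$, the same step improves any remainder $O(\theta^N)$ for $e$ to $O((\theta\rho_2)^N)$. We may start from $e(N)=O((\sigma+1)^N)$. The claim for $\tilde x_i$ follows from (5). Neither the number of steps nor the Taylor orders depend on the initial values. ∎

## IV. CORRECTNESS CONDITION FOR THE LIMIT

By Lemma 4, the error at a node is a superposition of exponentials. It can settle at a nonzero value only if one of them is constant. We call the network *resonant* if $1\in\Lambda$.

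*Theorem 1:* Under Assumption 1, the following hold for all measurement values.

1) If the network is not resonant, no node has a false limit.
2) If $\bar u\rho^3<1$, the network is not resonant.
3) If $\bar u\rho<1$, every node converges to its WLS estimate.

*Proof:* 1) Apply Lemma 4 with $\theta<1$. Since $1$ is not a base, there is a polynomial $\chi(t)=\sum_k\chi_kt^k$ with $\chi(1)\ne0$ such that $\sum_k\chi_k\tilde x_i(N+k)\to0$. If $\tilde x_i(N)\to c$, then $\chi(1)c=0$, so $c=0$.

2) By Lemma 3, a product $\lambda\nu_1\cdots\nu_k$ differs from $1$ when $k=0$. When $k\ge1$, its modulus is at most $\sigma\rho\le(\bar u\rho^3)^{1/2}<1$.

3) Here $\sigma<1$ and $M(N)\to M$, so $e(N)\to0$. ∎

*Corollary 1:* Take any network satisfying Assumption 1 and replace every $W_{i,j}$ by $tW_{i,j}$. In each compact subinterval of $(0,\infty)$, only finitely many $t$ admit a false limit.

*Proof:* By Lemma 1 and the implicit function theorem, $\bar Q$, $M$ and $\mathcal J$ are real analytic in $t$. Resonance means that $\det(I-M\otimes\mathcal J^{\otimes k})=0$ for some $k$. Each of these determinants tends to $1$ as $t\to\infty$, so its zeros are isolated. On a compact interval, $\sigma$ is bounded and $\rho$ is bounded away from $1$. Hence only finitely many $k$ matter. ∎

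*Remark 1:* The rate $\rho$ can be bounded from local data. Suppose that, on all edges,

$$\sum_{k\ne j}H_{i,k}^TW_{i,k}^{-1}H_{i,k}\le\gamma_1A_i,\qquad H_{i,j}A_i^{-1}H_{i,j}^T\le\gamma_2W_{i,j}.$$

Then $\bar Q_{i\setminus j}-A_i\le\frac{\gamma_1}{1+\gamma_1}\bar Q_{i\setminus j}$ and $\bar R_{i\to j}-W_{i,j}\le\frac{\gamma_2}{1+\gamma_2}\bar R_{i\to j}$. So $\mathcal J(\bar Q)\le\rho_0\bar Q$, and hence $\rho\le\rho_0$, where $\rho_0=\frac{\gamma_1}{1+\gamma_1}\frac{\gamma_2}{1+\gamma_2}$. The contraction factor of [6], [7] has this form. The hypothesis $\rho_0\sqrt{\bar u}<1$, imposed there to control the information matrices, therefore also excludes false limits.

## V. NETWORKS WITH FALSE LIMITS

We now show that the threshold $\bar u\rho^3=1$ cannot be raised. Section V-A builds a resonant *core*, whose diverging errors contain a constant term. Section V-B builds a *filter* from further BP nodes, which extracts that term. Section V-C makes the term large, and Section V-D assembles the network. Fix an integer $u\ge2$.

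### A. A resonant core

*1) The graph:* Take $m\ge2$ copies of the complete graph on $u+2$ nodes, each with one edge deleted. Join them in a ring through the endpoints of the deleted edges. Replace one joining edge by a path with two interior nodes. These two nodes have degree $2$, and all others have degree $u+1$.

The non-backtracking matrix $B$ acts on vectors indexed by ordered pairs of neighbours:

$$(Bp)_{ji}=\sum_{k\in\mathcal N_i\setminus j}p_{ik}.$$

We use two published facts about connected graphs of minimum degree at least two. The matrix $B$ is irreducible unless the graph is a cycle [14]. Its spectral radius $\beta$ is at least the average degree minus one [15].

Our graph has cycles of lengths $3$ and $4$, so $B$ is primitive. Let $p>0$ and $p'>0$ be its right and left Perron vectors. Also $\beta\le u$, and $\beta\to u$ as $m\to\infty$. Take $m$ so large that $\beta>u^{3/4}$, and put

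$$g=\beta^{-2/3},\qquad\text{so that}\quad ug^2<1 .$$

*2) The measurements:* Define $g_1,g_2>0$ by $g_1g_2=3g^2/4$ and $g_2-g_1=(u-1)g^2$. Let

$$G=\begin{bmatrix}-g_1&g/2\\ g/2&g_2\end{bmatrix},\qquad \Pi=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad D=\frac{\operatorname{diag}(g_2,g_1)}{g_1+g_2}.$$

Note that $\Pi D\Pi=I-D$. Let $C_i$ be the matrix with $|\mathcal N_i|\times|\mathcal N_i|$ blocks, equal to $I$ on the diagonal and to $G$ elsewhere.

*Lemma 5:* $C_i$ is positive definite and $C_i^{-1}>I\otimes D$.

*Proof:* An orthogonal change of the block index reduces $C_i$ to diagonal blocks $I+tG$, with $t\in\{-1,|\mathcal N_i|-1\}\subset[-1,u]$. It leaves $I\otimes D$ unchanged. Direct calculation gives

$$\det(I+tG)=\det(D^{-1}-I-tG)=1+(u-1)g^2t-g^2t^2 .$$

This function is concave and equals $1-ug^2>0$ at $t=-1$ and $t=u$. Both matrices are positive definite at $t=0$, hence on all of $[-1,u]$. ∎

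The state $x_i$ consists of one block $x_{ij}\in\mathbb R^2$ for each neighbour $j$. For a small $w>0$, we set

$$H_i=I,\qquad W_i=C_i^{-1}-I\otimes(D+wI)>0,$$
$$h_{i,j}=x_{ij}-\Pi x_{ji}+\omega_{i,j}\quad(i<j),\qquad W_{i,j}=2wI .$$

*3) The recursion:* After one step, $Q_{j\to i}$ and $e_{j\to i}$ are supported on the block $x_{ij}$. Write their nonzero parts as $Y_{ij}^{-1}$ and $Y_{ij}^{-1}y_{ij}$, and put $Y_{ij}=D+wI+\Delta_{ij}$. Let $y_i$ stack the $y_{ij}$, let $\Delta_i=\operatorname{diag}(\Delta_{ij})$, and define

$$S_i=(C_i^{-1}+\Delta_i)^{-1},\qquad s_i=S_iy_i,\qquad z_i=C_i^{-1}s_i=y_i-\Delta_is_i .$$

In the error recursion, node $i$ combines a prior $\mathcal N(0,W_i)$ with observations $y_{ij}$ of $x_{ij}$ having noise covariances $Y_{ij}$. In this interpretation $y_i$ has covariance $S_i^{-1}$, so

$$\tilde x_i=W_is_i=W_iC_iz_i .\tag{6}$$

Given all observations except $y_{ij}$, the block $x_{ij}$ has mean $y_{ij}-[S_i]_{jj}^{-1}s_{ij}$ and covariance $[S_i]_{jj}^{-1}-Y_{ij}$. Crossing the edge applies $\Pi$ and adds $2wI$ to the covariance. With $+$ denoting time $N+1$, we obtain

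$$\Delta_{ji}^+=\Pi\left([S_i]_{jj}^{-1}-I-\Delta_{ij}\right)\Pi,\qquad y_{ji}^+=\Pi\left(y_{ij}-[S_i]_{jj}^{-1}s_{ij}\right).$$

Thus $\Delta=0$ is a fixed point, and by Lemma 1 it is the limit. Put $T=-\Pi G$. Expanding $S_i=C_i-C_i\Delta_iC_i+\cdots$ gives

$$\Delta_{ji}^+=T\Big(\sum_{k\ne j}\Delta_{ik}\Big)T^T+O(\|\Delta\|^2).\tag{7}$$

Eliminating $[S_i]_{jj}^{-1}$ gives $y_{ji}^+=\Pi(z_{ij}-s_{ij})-\Delta_{ji}^+\Pi s_{ij}$. Since $s_{ij}=z_{ij}+G\sum_{k\ne j}z_{ik}$, we get the exact identity

$$z_{ji}^+=T\sum_{k\ne j}z_{ik}-\Delta_{ji}^+\left(s_{ji}^++\Pi s_{ij}\right).\tag{8}$$

*4) The resonance:* The eigenvalues of $T$ are $\tau=ge^{2\pi\mathrm i/3}$ and $\bar\tau$. The vector $v=(\sqrt{g_2},-\mathrm i\sqrt{g_1})^T$ satisfies

$$Tv=\tau v,\qquad Gv=-\tau\Pi v,\qquad v^T\Pi T=\tau v^T\Pi,\qquad v^T\Pi v\ne0 .$$

In these coordinates $M=B\otimes T$. Its dominant eigenvalues are $\lambda=\beta\tau$ and $\bar\lambda$. By (7), those of $\mathcal J$ are $\nu=\beta\tau^2$, $\bar\nu$ and $\beta g^2$. All five are simple, and

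$$\sigma=\beta^{1/3},\qquad \rho=\beta^{-1/3},\qquad \lambda\nu=\beta^2\tau^3=1 .$$

Left eigenvectors for $\lambda$ and $\nu$ are the functionals

$$\phi(y)=\sum p'_{ij}\,v^T\Pi y_{ij},\qquad \psi(\Delta)=\sum p'_{ij}\,v^T\Pi\Delta_{ij}\Pi v .$$

*Lemma 6:* Suppose that the core follows its own recursion from some time on, starting from any state. Then the limit

$$\Omega=\lim_{N\to\infty}\phi(y(N))\,\psi(\Delta(N))$$

exists. The term with base $1$ in the expansion of $z_{ij}(N)$ is the constant $\operatorname{Re}(\Omega\,\xi_{ij}v)$, where the numbers $\xi_{ij}$ depend only on the core. Of any two adjacent nodes, at least one, say $i$, has some $\xi_{ik}\ne0$.

*Proof:* By Lemma 4, the bases of $\Delta$ have modulus at most $\rho$, and those of $y$, $z$ and $s$ have modulus at most $\sigma$. The last terms of (7) and (8) have bases of modulus at most $\rho^2$ and $1$, respectively. The dominant terms therefore solve the linear recursions and carry no powers of $N$.

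In particular, $y_{ij}$ and $z_{ij}$ contain the same term $c_\lambda\lambda^Np_{ij}v$, and $\Delta_{ij}$ contains $c_\nu\nu^Np_{ij}vv^T$, for some constants $c_\lambda,c_\nu$. The functionals $\phi$ and $\psi$ annihilate the other dominant terms. Hence $\Omega$ exists and is a fixed nonzero multiple of $c_\lambda c_\nu$.

In the last term of (8), the base $1$ arises only from the pairs $(\lambda,\nu)$ and $(\bar\lambda,\bar\nu)$. The coefficient of $\lambda^N$ in $s_{ij}$ is $c_\lambda(p_{ij}v-\lambda p_{ji}\Pi v)$. Its coefficient in $s_{ji}^++\Pi s_{ij}$ is therefore $c_\lambda(1-\lambda^2)p_{ij}\Pi v$. The coefficient of $\nu^N$ in $\Delta_{ji}^+$ is $c_\nu\nu p_{ji}vv^T$. So the constant forcing in (8) is

$$2\operatorname{Re}\left[c_\lambda c_\nu(\lambda-\nu)(v^T\Pi v)\,p_{ij}p_{ji}\,v\right].$$

By Lemma 3, $I-B\otimes T$ is invertible. The term with base $1$ is thus constant and has the stated form, with

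$$\xi_{ji}-\tau\sum_{k\ne j}\xi_{ik}=c_0\,p_{ij}p_{ji}$$

for a fixed $c_0\ne0$. The right side never vanishes, which proves the last claim. ∎

Apply the last claim to the two nodes of degree $2$. Name them $i_0$ and $j_0$, in such a way that $\xi_{i_0k_0}\ne0$ for some $k_0$. The real and imaginary parts of $v$ are linearly independent. Hence the constant term $z^\circ$ of $z_{i_0k_0}$ satisfies

$$\|z^\circ\|\ge c\,|\Omega|,\tag{9}$$

with $c>0$ depending only on the core.

### B. A filter made of BP nodes

We use two operations. All self measurements have $H_i=I$, so prescribing $A_i$ amounts to prescribing $W_i$.

*Attaching a leaf to $i$ through $F$.* Add a node $l$ with $A_l=I$, and a measurement of $Fx_i-x_l$ with covariance $I$. Lower $A_i$ by $\frac12F^TF$, taking $F$ small enough to preserve Assumption 1.

From time $1$ on, the leaf sends the information $\frac12F^TF$ and the error $0$, whatever it receives. This exactly restores $A_i$, and we then say that the attachment has *settled*. Put $Z=FQ_{i\setminus l}^{-1}F^T$ and $\mu=Q_{i\setminus l}^{-1}\sum_{k\ne l}e_{k\to i}$. After settling, (5) gives

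$$\tilde x_l(N+1)=(2I+Z)^{-1}F\mu=\tfrac12F\tilde x_i(N).\tag{10}$$

*Merging two leaves.* Two leaves with different neighbours can be regarded as one node with the stacked state. Its information matrix is block diagonal. So it sends the same messages as the two leaves did, and its estimate stacks theirs.

Once all attachments to a node have settled, it treats its other neighbours exactly as it did before they were made. By induction from the last attachment inwards, a structure built by these operations settles in finitely many steps, whatever it receives from the core. From then on, (10) holds for each of its attachments.

*Lemma 7:* Let $0<\delta<1$. These operations can attach to $i_0$, by a single edge, a subnetwork with degrees at most $3$ and state dimensions at most $4$, ending in a leaf $o$ with the following property. Whenever the core eventually follows its own recursion,

$$\tilde x_o(N)=c_\delta z^\circ+O(\delta^N).$$

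Here $\mathbb R^2$ is identified with $\mathbb C$, and $c_\delta\ne0$ depends only on the core and $\delta$.

*Proof:* By (6) and (10), we can attach to $i_0$ a leaf whose error is eventually a positive multiple of $z_{i_0k_0}(N-1)$.

Let $l$ be a leaf with state in $\mathbb C$, and let $\zeta\in\mathbb C$. Attach leaves $l_1,l_2$ to $l$, and a leaf $l_3$ to $l_2$, all through $\frac12I$. Merge $l_1$ and $l_3$. Attach a leaf $l'$ to the merged node through $\kappa[1,\,-4\zeta]$, with $\kappa>0$ small. By (10), eventually

$$\tilde x_{l'}(N)=\frac\kappa8\big(\tilde x_l(N-2)-\zeta\,\tilde x_l(N-3)\big).$$

This stage lowers the degree of a term with base $\zeta$, and removes that term if its degree is zero. It multiplies a constant by $\kappa(1-\zeta)/8$.

Lemma 4 with $\theta=\delta$ gives finitely many bases and a degree bound $d$, valid for all trajectories of the core. Cascade $d+1$ stages for each base $\zeta\ne1$. Only the constant term and the remainder survive. ∎

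### C. Excitation of the resonance

We must still make $\Omega$ large under the initialization of Algorithm 1. The idea is to let the unstable mode grow for a long time, and only then deliver a piece of information to $j_0$.

Let $k_1,k_2$ be the neighbours of $j_0$. The matrices $\bar Q_{j_0}$ and $\bar Q_{j_0\setminus k}$ agree on vectors whose block $k$ is zero. So $\bar K_{j_0\to k}b=0$ exactly when block $k$ of $\bar Q_{j_0}^{-1}b$ is zero. We can therefore choose $b\in\mathbb R^4$ with

$$\bar K_{j_0\to k_1}b=0,\qquad \bar K_{j_0\to k_2}b\ne0 .$$

At the fixed point, an error $b$ entering $j_0$ produces a vector $y=\mathbf f$ with a single nonzero block $f\in\mathbb R^2$. Lowering $A_{j_0}$ by $\epsilon bb^T$ adds $\epsilon ff^T+O(\epsilon^2)$ to the same block of $\Delta^+$. Since $f$ is real and nonzero, $v^T\Pi f\ne0$. Hence $\phi(\mathbf f)\ne0$.

Let $\Delta^\epsilon$ be the fixed point of the core with $A_{j_0}$ lowered in this way. The implicit function theorem and $\psi\circ\mathcal J=\nu\psi$ give

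$$\|\Delta^\epsilon\|=O(\epsilon),\qquad \psi(\Delta^\epsilon)=\frac{p'_{k_2j_0}(v^T\Pi f)^2}{1-\nu}\,\epsilon+O(\epsilon^2).\tag{11}$$

Let $L$ be a large multiple of $4$, and put $\eta=L^{-2}$. Attach to $j_0$ a path with scalar states $t_1,\dots,t_L$. Its edges measure

$$b^Tx_{j_0}-t_1,\quad t_1-t_2,\quad\dots,\quad t_{L-1}-t_L,$$

each with noise variance $\eta$. The self information is $\epsilon$ at $t_L$ and $\eta$ at the other path nodes.

The path sends information $q(N)bb^T$ to $j_0$. For $N<L$ we have $0\le q(N)\le1/L$. For $N\ge L$, the value is a constant $q$ with

$$(\epsilon^{-1}+1/L)^{-1}\le q\le\epsilon+1/L,$$

and the error sent is zero. Lower $A_{j_0}$ by $qbb^T$, which preserves Assumption 1 for small $\epsilon$ and large $L$. The net effect is that $A_{j_0}$ is lowered by $(\epsilon+O(1/L))bb^T$ before time $L$, and is unchanged from time $L$ on.

*Lemma 8:* Suppose that the attachment at $i_0$ settles by time $L/4$. There are $\epsilon>0$, $c>0$ and $\gamma>1$, depending only on the core, such that for all large $L$ some measurement vector $h$ satisfies

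$$h^TW^{-1}h\le3L^2,\qquad |\Omega|\ge c\,\gamma^L .$$

*Proof:* Below, $C$ denotes constants depending only on the core. We take $\epsilon$ small first, and then $L$ large.

*Step 1: the information matrices.* Let $\Phi_\epsilon$ be the map of the core with $A_{j_0}$ lowered by $\epsilon bb^T$. Fix $\epsilon'<\epsilon<\epsilon''$ close to $\epsilon$. For large $L$ and $L/4\le N\le L$, monotonicity places the information matrices of the core between $\Phi_{\epsilon''}^{N-L/4}(0)$ and $\Phi_{\epsilon'}^{N-L/4}(U)$. Lemma 1 and the continuity of $\Delta^\epsilon$ in $\epsilon$ give

$$\max_{L/2\le N\le L}\|\Delta(N)-\Delta^\epsilon\|\to0\qquad(L\to\infty).\tag{12}$$

Fix $\rho_1\in(\rho,\sqrt\rho)$. For $N\ge L$ the core follows its own recursion near its fixed point, so $\|\Delta(N)\|\le C\epsilon\rho_1^{N-L}$. By (7),

$$|\psi(\Delta(N+1))-\nu\psi(\Delta(N))|\le C\|\Delta(N)\|^2.$$

Summing gives $|\nu^{L-N}\psi(\Delta(N))-\psi(\Delta(L))|\le C\epsilon^2$. Together with (11) and (12), this yields a $c_1>0$ such that

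$$|\psi(\Delta(N))|\ge c_1\epsilon\,\rho^{N-L},\qquad N\ge L.\tag{13}$$

*Step 2: a single pulse.* Put $k=L/2$. Give the measurement of $t_k-t_{k+1}$ the value $\eta$. Give the self measurements of $t_k$ and $t_{k+1}$ the values $-1/\eta$ and $1/\eta$. Set all other measurements to zero. Then $h^TW^{-1}h=\eta+2/\eta\le3L^2$. By (1), $x^\star=0$, and the only nonzero residual is $r=1$ on this edge.

By Lemma 2, one error pulse travels outwards and disappears at $t_L$. Another travels inwards, multiplied at each step by a factor in $[(1+2\eta)^{-1},1]$. It enters $j_0$ at time $k$ as $-\vartheta b$, with $\frac12\le\vartheta\le1$. No other error ever enters the core. By (12),

$$y(k+1)=-\vartheta\,(\mathbf f+O(\epsilon)).$$

*Step 3: growth.* For $N>k$ we have $y(N+1)=M_Ny(N)$. The deviation $d_N=\|M_N-B\otimes T\|$ is at most $C\epsilon$ for $N<L$, and at most $C\epsilon\rho_1^{N-L}$ for $N\ge L$.

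Let $P$ be the spectral projection of $B\otimes T$ that removes the eigenvalues $\lambda$ and $\bar\lambda$. Choose a norm on its range in which $B\otimes T$ has norm $\sigma_1<\sigma$. Choose $\kappa$ so that $\mathbf f$ is interior to the real cone

$$\mathcal C=\{y:\ \|Py\|\le\kappa|\phi(y)|\}.$$

On $\mathcal C$ we have $\|y\|\le C|\phi(y)|$, and hence

$$|\phi(M_Ny)|\ge(\sigma-Cd_N)|\phi(y)|,\qquad \|PM_Ny\|\le(\sigma_1\kappa+Cd_N)|\phi(y)| .$$

For small $\epsilon$, the cone contains $y(k+1)$ and is invariant under every $M_N$. Moreover, $\sigma-Cd_N\ge\sqrt\sigma$ and $\prod_{N\ge L}(1-Cd_N/\sigma)\ge\frac12$. Thus, for some $c_2>0$,

$$|\phi(y(N))|\ge c_2\,\sigma^{L/4}\sigma^{N-L},\qquad N\ge L .$$

Multiply by (13) and use $\sigma\rho=1$. The claim follows with $\gamma=\sigma^{1/4}$. ∎

### D. Sharpness of the threshold

*Theorem 2:* Let $u\ge2$ be an integer and $0<\delta<1$. There is a connected network satisfying Assumption 1, with state dimensions at most $2u+2$, such that

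$$\bar u=u,\qquad \bar u\rho^3<1+\delta,$$

and at least a fraction $1-\delta$ of its nodes $i$ have the following properties under Algorithm 1.

1) For every measurement vector, $\hat x_i(N)=\hat x_{i,\infty}+O(\delta^N)$ for some $\hat x_{i,\infty}$.
2) The reported covariance satisfies $\Sigma_i(N)\le\frac43I$ for all $N$.
3) The limit is false with probability one, and $\mathbb E\|\hat x_{i,\infty}-x_i^\star\|^2>1/\delta$.

*Proof:* Choose the core with $u/\beta<1+\delta$, and attach the filter of Lemma 7. At its last leaf $o$, grow a complete binary tree of depth $\lceil2\log_2L\rceil$ by attaching leaves through $\frac12I$. Attach the path of Section V-C at $j_0$. The nodes $i_0$, $j_0$ and all new nodes have degree at most $3$, so $\bar u=u$.

The attachment at $i_0$ settles within $O(\log L)$ steps. For large $L$, Lemma 8 therefore applies. Moreover, for every measurement vector, the core follows its own recursion from time $L$ on.

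Each information matrix outside the core is eventually constant or a smooth function of finitely many earlier core values. By Lemma 1, the rate of the whole network is at most $\beta^{-1/3}$. Hence $\bar u\rho^3\le u/\beta<1+\delta$.

The tree has at least $L^2$ nodes, while the rest of the network has $L+O(1)$. So it suffices to prove 1)–3) for each tree node $i$.

Property 1) follows from Lemma 7 and (10). Property 2) holds because $A_i\ge\frac34I$.

By 1) and linearity, $\hat x_{i,\infty}-x_i^\star=E_ih$ for a matrix $E_i$. By (10), each level of the tree divides the limiting error by $4$, for a total factor of at most $4L^4$. For the vector $h$ of Lemma 8, Lemma 7 and (9) give $\|E_ih\|\ge c\,\gamma^LL^{-4}$, with $c>0$ independent of $L$ and $i$. Therefore

$$\mathbb E\|\hat x_{i,\infty}-x_i^\star\|^2\ \ge\ \operatorname{tr}(E_iWE_i^T)\ \ge\ \frac{\|E_ih\|^2}{h^TW^{-1}h}\ \ge\ \frac{c^2\gamma^{2L}}{3L^{10}} .$$

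This exceeds $1/\delta$ for large $L$. Since $E_i\ne0$, its kernel has probability zero. ∎

*Remark 2:* The usual local checks do not reveal these false limits. All messages within the tree converge. By (10), the limits also satisfy the WLS equation (1) exactly at every tree node below $o$.

*Remark 3:* The transient of the information matrices is essential. If BP is started from $Q(0)=\bar Q$, then $M(N)=M$ for all $N$. Lemma 3 and the Cayley–Hamilton theorem then exclude false limits on every network satisfying Assumption 1.

## VI. CONCLUSION

The exactness of Gaussian BP upon convergence does not hold node by node. Under the regularity condition, a node can trust its limit whenever $\bar u\rho^3<1$, and this threshold is sharp for every maximum degree of at least three. Above it, specially tuned networks have estimates that converge quickly at most nodes and are arbitrarily wrong. Our examples use vector states and neighbour matrices without full column rank. Whether false limits also occur with square invertible neighbour matrices remains open.
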